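\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\hU}{\widehat{U}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Optimization with Coupling Constraints:\\
How the Number of Price Rounds Grows with the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ agents that have private convex costs in $M$ variables each and are coupled by public constraints. In one round, every agent receives a price and reports its best response. We prove that, for fixed $M$, the number of rounds needed to reach high accuracy grows as $N^{1/2-\Theta(1/M)}$. First, we give a deterministic algorithm that finds an $\epsilon$-solution in $N^{1/2-1/(2M)}\,\mathrm{polylog}(N/\epsilon)$ rounds. The bound is independent of the number of constraints and needs no smoothness, strong convexity, or constraint qualification. For every fixed $M$, its exponent is below the exponent $1/2$ of interior-point methods, and for scalar agents it is zero. Second, for every $M\geq 3$, we prove that $N^{1/2-1/M-o(1)}$ rounds are necessary. This holds even for randomized protocols in which the agents send arbitrary short messages in place of best responses.
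\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\IEEEPARstart{P}{rices} are the classical means of coordinating agents that share resources \cite{DW60}. Each agent responds to a price, and the prices are revised until the responses satisfy the coupling constraints. The distributed dual proximal gradient (DDPG) algorithm of Wang and Hu \cite{WH21} is a method of this kind. It treats $N$ agents with $M$ variables each and $B$ affine constraints. For strongly convex costs, it reaches dual accuracy $\epsilon$ in $\cO(1/\epsilon)$ iterations.

Two features of \cite{WH21} motivate this paper. Every agent keeps its own dual variables, so different agents face different prices. Also, the agents are small: in the electricity market considered there, $M=1$. The analysis takes advantage of neither feature. An isolated small agent can be optimized with $\cO(\log(1/\epsilon))$ queries. We ask how many rounds are needed when $N$ such agents are coupled and all of them are queried in parallel.

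\subsection{Literature Review}

Dual gradient methods can be accelerated \cite{BT14}, and decentralized first-order methods for coupled problems are studied in \cite{Yar25,Yar26}. Their iteration counts are polynomial in $1/\epsilon$ or in condition numbers. The results closest to ours are the following.
\begin{itemize}
\item Cutting-plane methods \cite{Vai96} need about $\min\{B,NM\}\log(1/\epsilon)$ rounds. Dong, Jiang, Lee, Padmanabhan, and Ye \cite{Dong22} combine cutting planes with path following. They minimize a sum of low-dimensional functions with about $NM\log(1/\epsilon)$ subgradient calls in total; see also \cite{Gha24}. These bounds count calls or bits, and they allow a number of rounds linear in $N$. For scalar agents, the scaling method of \cite{HS90} depends on the subdeterminants of the constraint matrix.
\item Interior-point methods \cite{NN94} and their decomposed forms \cite{NS09} need about $\sqrt{NM}\log(1/\epsilon)$ iterations. They require accurate derivatives of a barrier for each agent, which a best response does not provide.
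\item The multi-round lower bounds of \cite{AS15,Yar25} restrict the operations of the algorithm. They also use local functions whose dimension grows with the number of rounds, as does the parallel oracle bound of \cite{Bub19}.
\end{itemize}

Let $\alpha(M)$ be the infimum of the exponents $\alpha\geq0$ for which $N^{\alpha}$ rounds, times a polylogarithmic factor, always suffice. We prove that
\begin{align}\label{law}
\frac12-\frac1M\ \leq\ \alpha(M)\ \leq\ \frac12-\frac1{2M}.
\end{align}
The two inequalities are our two contributions.
\begin{itemize}
\item We propose a graded path-following (GPF) algorithm that uses best responses only and attains the upper bound. The curvature of its barrier grows as an agent moves away from a reference point. The region of low curvature is learned in advance. Outside that region, an agent moves slowly enough to be tracked.
\item We prove the lower bound for all protocols with short messages. Hence three variables per agent already force polynomially many rounds, and no exponent below $1/2$ works for all fixed $M$.
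\end{itemize}
We do not determine the exact value of $\alpha(M)$ for $M\geq2$.

Several ingredients come from earlier work. Our barrier is built from the universal barrier of \cite{NN94}. Lengthening path-following steps by giving more weight to troublesome coordinates is an idea from network flows \cite{Mad13}. Our packing estimate is related to those of \cite{Dud74,AM18} and uses Minty's parametrization \cite{Min62}. The lower bound draws on pointer chasing \cite{NW93}, polynomial designs \cite{NW94}, and the hiding of bits in parities \cite{VY11}.

Section \ref{s2} collects geometric tools, and Section \ref{s3} states the problem. Section \ref{s4} develops the algorithm. Section \ref{s5} contains the two theorems, Section \ref{s6} applies them to electricity markets, and Section \ref{s7} closes the paper. The proofs are in the Appendix.

\section{Preliminaries}\label{s2}

\subsection{Notations}

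The Euclidean norm is $\|\cdot\|$, and $\mathbb{I}_X$ is the indicator function of a set $X$. A body is a compact convex set with non-empty interior. The depth of a point in a body is its distance to the boundary. We write
\begin{align*}
\omega(t)=\min\{t,t^2\},\qquad \psi(t)=\sqrt{1+t^2}-1,
\end{align*}
so that $\omega/3\leq\psi\leq\omega$ on $[0,\infty)$. The dimension of the agents is fixed. Constants, including those in $\cO(\cdot)$ and $\Omega(\cdot)$, may depend on it.

\subsection{Polar Bodies and Local Norms}

Let $K\subset\mathbb{R}^m$ be a body and let $z\in\inte K$. Define
\begin{align*}
Y_z=\{y \mid \ip{y}{w-z}\leq1\ \ \forall w\in K\},\qquad
|h|_z=\max_{y\in Y_z}|\ip{y}{h}|,\qquad
\phi(z)=(\mathrm{vol}\,Y_z)^{-1/(m+1)}.
\end{align*}
Let $\bar y_z$ be the centroid of $Y_z$. The function $\phi$ tends to zero at the boundary of $K$.

\begin{Lemma}\label{Lpolar}
Let $z,w\in\inte K$, $h=w-z$, and $c_1=4^{-2m}/32$. Then $|\cdot|_w\geq|\cdot|_z/(1+|h|_z)$ and
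\begin{align}\label{concave}
1-|h|_z\ \leq\ \frac{\phi(w)}{\phi(z)}\ \leq\ 1-\ip{\bar y_z}{h}-c_1\omega(|h|_z).
\end{align}
Moreover, every $h$ with $|h|_z<1$ satisfies $z+h\in\inte K$ and $|\cdot|_{z+h}\leq|\cdot|_z/(1-|h|_z)$.
\end{Lemma}

The proof is in Appendix \ref{Apolar}.

\subsection{Ellipsoidal Rounding}

\begin{Lemma}\label{Lround}
\cite[Secs. 4.3, 4.4, and Thm. 4.6.1]{GLS88} Let a body $K\subset\mathbb{R}^m$ contain a given ball and lie in another given ball, with radii in $[e^{-\Lambda},e^{\Lambda}]$, $\Lambda\geq2$. Suppose that an oracle either tests membership in $K$ or maximizes linear functions over $K$, to any requested accuracy. Then $\Lambda^{\cO(1)}$ calls suffice to find, deterministically, a point $o$ and an ellipsoid $\mathcal{E}$ centered at zero with
\begin{align*}
o+\mathcal{E}\subseteq K\subseteq o+c_0\mathcal{E},\qquad c_0=(m+1)\sqrt m.
\end{align*}
\end{Lemma}

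\section{Problem Formulation}\label{s3}

Agent $i\in\{1,\dots,N\}$ has a variable $x_i\in\mathbb{R}^M$ and a cost $F_i$ that includes its local constraints. In the notation of \cite{WH21}, $F_i=f_i+g_i+\mathbb{I}_{X_i}$. A coordinator may have a variable $x_0$ of any dimension, with cost $F_0$. This variable can represent slacks of inequality constraints or flows in a public network. With $A=[A_0,\dots,A_N]$ and $b\in\mathbb{R}^B$, the problem is
\begin{align*}
\mathrm{(P1)}\qquad \min_x\ F(x)=\sum_{i=0}^N F_i(x_i)\qquad\text{s.t.}\qquad Ax=b.
\end{align*}

\begin{Assumption}\label{as1}
Every $F_i$ is proper, closed, and convex. A known number $R\geq1$ bounds $\|A\|$, and it bounds $\|x_i\|$ and $|F_i(x_i)|$ on $\mathrm{dom}\,F_i$ for all $i$.
\end{Assumption}

\begin{Assumption}\label{as2}
Problem (P1) has a feasible point.
\end{Assumption}

\begin{Assumption}\label{as3}
The data $A$, $b$, and $F_0$ are public. For $i\geq1$, only agent $i$ knows $F_i$.
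\end{Assumption}

In a \emph{price round}, the coordinator sends a price $p_i\in\mathbb{R}^M$ to each agent $i$. The agent returns a minimizer $x_i$ of $F_i(x_i)+\ip{p_i}{x_i}$ and the value $F_i(x_i)$. This is a first-order query to the Fenchel conjugate of $F_i$. The computations of the coordinator are not counted.

Let $F^*$ be the optimal value and let $0<\epsilon\leq1$. An \emph{$\epsilon$-solution} is a point $x$ with $F(x)\leq F^*+\epsilon$ and $\|Ax-b\|\leq\epsilon$. Such a point satisfies all local constraints exactly.

\section{Distributed Optimization Algorithm Development}\label{s4}

\subsection{A Problem over a Product of Bodies}

Put $m=M+1$ and $E_i=\{(x_i,t_i)\mid F_i(x_i)\leq t_i\leq R\}\subset\mathbb{R}^m$. One price query maximizes a linear function $\ip{p}{x_i}+qt_i$ over $E_i$ to any requested accuracy. If $q<0$, we use the price $p/q$. If $q\geq0$, we take $t_i=R$ and use the price $-\lambda p$, which has error at most $2R/\lambda$.

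For $z=(z_1,\dots,z_N)$ with $z_i=(x_i,t_i)$, define
\begin{align*}
\Psi(z)=\sum_{i=1}^N t_i+\min_{x_0}\big\{F_0(x_0)+\Gamma\|Ax-b\|\big\},\qquad \Gamma=1+\frac{2(N+1)R}{\epsilon}.
\end{align*}
This function is public, convex, and $L$-Lipschitz with $L=\sqrt N+\Gamma R$. Let $K_i$ be the set of points within distance $\epsilon_0=\epsilon/(6L\sqrt N)$ of $E_i$. One query also maximizes a linear function over $K_i$ to any accuracy. We shall solve
\begin{align*}
\mathrm{(P2)}\qquad \min_z\ \Psi(z)\qquad\text{s.t.}\qquad z_i\in K_i,\quad i=1,\dots,N.
\end{align*}
Fix a solution $z^*$ of (P2), with value $\Psi^*$. Then $\Psi^*\leq F^*$. The feasible set lies in the box $\mathcal{B}=[-2R,2R]^{mN}$, and $\Psi$ varies by at most $\Delta_0=L\,\mathrm{diam}\,\mathcal{B}$ on this box.

The parameters of the algorithm are
\begin{align}\label{param}
\Lambda=C\ln\frac{2NR}{\epsilon},\qquad H=32N^{1/(m-1)},\qquad
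\theta=\Lambda^{-4}\sqrt{H/N},\qquad \rho=\Lambda^{-7}.
\end{align}
Here $C$ is a sufficiently large constant. No constant hidden in $\cO(\cdot)$ or $\Omega(\cdot)$ depends on $C$.

\subsection{The Graded Barrier}

The algorithm works in phases. In a phase, each agent has a fixed reference point $a\in\inte K$; we omit the index $i$ when only one agent is concerned. Lemma \ref{Lanchor} below provides a Euclidean norm $\|\cdot\|_a$ with $|\cdot|_a\leq\|\cdot\|_a\leq2c_0|\cdot|_a$. Define
\begin{align}
\gamma(z)&=\max_{y\in Y_a}\ip{y}{z-a},\nonumber\\
V(z)&=1+\Lambda^{-2}\|z-a\|_a+(2\gamma(z))^{\Lambda},\label{defU}\\
U(z)&=V(z)^{1+1/\Lambda}\,\phi(z)^{-1/\Lambda},\nonumber
\end{align}
and set $U=+\infty$ outside $\inte K$. The function $\gamma$ is the gauge of $K$ about $a$.

We shall verify that $a$ always has depth at least $4e^{-\Lambda}$, and the lemmas below assume this. Then every point with $\gamma\leq3/4$ has depth at least $e^{-\Lambda}$, so $\phi^{-1/\Lambda}\leq4$ there. Since $K$ has diameter $\cO(R)$, we have $\phi^{-1/\Lambda}\geq1/2$ everywhere. Consequently,
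\begin{align}\label{size}
U\geq V/2,\qquad U(a)\leq4,\qquad
V(z)=\cO(N)\ \Longrightarrow\ \gamma(z)\leq\tfrac34\ \text{ and }\ U(z)\leq8V(z).
\end{align}

\begin{Lemma}\label{LU}
For every $z\in\inte K$, there is a vector $g$ such that
\begin{align}\label{Ustrong}
U(z+h)\geq U(z)+\ip{g}{h}+\frac{c_1}{\Lambda}U(z)\,\omega(|h|_z)\qquad\forall h\in\mathbb{R}^m.
\end{align}
In particular, $U$ is convex. In addition,
\begin{align}\label{Ulip}
|\ln U(z+h)-\ln U(z)|=\cO(\Lambda|h|_z)\qquad\text{if }|h|_z\leq1/3.
\end{align}
\end{Lemma}

The proof is in Appendix \ref{AU}. The factor $U(z)$ in (\ref{Ustrong}) is what makes the barrier graded: the larger its value, the more it resists a unit move in the local norm.

\subsection{Models Built from Best Responses}

The coordinator does not know $U$. It builds convex minorants of $U$ at selected points, which we call \emph{anchors}. Put $\kappa=c_1/(32c_0^2\Lambda)$.

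\begin{Lemma}\label{Lanchor}
Let $\gamma(v)\leq3/4$. With $\Lambda^{\cO(1)}$ queries, one can find a Euclidean norm with $|\cdot|_v\leq\|\cdot\|_v\leq2c_0|\cdot|_v$, a number $u_v$, and a vector $g_v$ such that, for all $h$,
\begin{gather}
(1-\cO(\Lambda\rho))U(v)\leq u_v\leq U(v),\qquad |\ip{g_v}{h}|=\cO(\Lambda u_v\|h\|_v),\label{anch1}\\
U(v+h)\geq u_v+\ip{g_v}{h}+2\kappa u_v\psi(\|h\|_v).\label{anch2}
\end{gather}
The construction of the norm does not use $U$.
\end{Lemma}

The proof is in Appendix \ref{Aanchor}. The model of an agent is
\begin{align*}
\hU(z)=\max_{\text{anchors }v}\beta_v(z),\qquad
\beta_v(z)=u_v+\ip{g_v}{z-v}+\kappa u_v\psi(\|z-v\|_v).
\end{align*}
It is finite and strictly convex, and $\hU\leq U$.

The \emph{cell} of an anchor $v$ is $\{z\mid\|z-v\|_v\leq\rho\}$. A point is \emph{covered} if it lies in a cell. A point $z\in\inte K$ is \emph{safe} if every $w$ with $|w-z|_z\leq2\Lambda^{-2}$ is covered. To \emph{explore} an anchor $v$, we repeatedly turn an uncovered point of the ball $\{z\mid\|z-v\|_v\leq1/\Lambda\}$ into an anchor, until this ball is covered.

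\subsection{GPF Algorithm}

The coordinator follows the solutions of the explicit convex problem
\begin{align*}
\mathrm{(P3)}\qquad \min_{z\in\mathcal{B}}\ \tau\Psi(z)+\sum_{i=1}^N\hU_i(z_i)
\end{align*}
as $\tau$ increases. Algorithm \ref{alg} gives the procedure, with $c_2=32(2+c_0)$.

\begin{algorithm}
\caption{GPF Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Let $a_i$ be the center given by Lemma \ref{Lround} for $K_i$. Set $\Delta=\Delta_0$.
\While{$\Delta>\epsilon/2$} \Comment{one phase}
\State For each agent in parallel, discard the old anchors and make $a_i$ an anchor.
\State For each agent in parallel, explore anchors until all those with $u_v\leq H$ are explored.\label{lineinit}
\State Set $\tau=1/\Delta_0$ and $\bar\tau=c_2N/\Delta$. Let $z$ solve (P3).\label{linefirst}
\While{$\tau<\bar\tau$}
\State For each agent in parallel, explore one anchor whose cell contains $z_i$.\label{linetrack}
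\State Set $\tau\gets\min\{(1+\theta)\tau,\bar\tau\}$. Let $z$ solve (P3).\label{linestep}
\EndWhile
\State Set $a\gets z$ and $\Delta\gets3\Delta/4$.
\EndWhile
\State Find $(x_i,t_i)\in E_i$ within distance $3\epsilon_0$ of $a_i$. Choose $x_0$ as in the definition of $\Psi$ and return $x$.\label{lineout}
\end{algorithmic}
\end{algorithm}

\begin{Remark}
Line \ref{lineinit} takes about $H^{(m-2)/2}$ rounds. It permits steps that are about $\sqrt H$ times longer than those of a short-step interior-point method, so the inner loop takes about $\sqrt{N/H}$ rounds. The value of $H$ in (\ref{param}) balances these costs.
\end{Remark}

\section{Main Result}\label{s5}

\subsection{Convergence Analysis}

The first lemma shows that the model inherits the curvature of $U$. It also shows that new anchors do not disturb a safe iterate.

\begin{Lemma}\label{Lmodel}
\emph{(a)} If $z$ is covered, then $U(z)/2\leq\hU(z)\leq U(z)$. For all $g\in\partial\hU(z)$ and all $h$,
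\begin{align}
|\ip{g}{h}|&=\cO(\Lambda)\,U(z)|h|_z,\label{M1}\\
\hU(z+h)-\hU(z)-\ip{g}{h}&\geq\Omega(1/\Lambda)\,U(z)\,\omega(|h|_z).\label{M2}
\end{align}
\emph{(b)} If $z$ is safe, adding an anchor at an uncovered point does not change $\hU(z)$.\\
\emph{(c)} If $z$ is in the cell of an explored anchor, then every $w$ with $|w-z|_z\leq1/(16c_0\Lambda)$ is safe.
\end{Lemma}

The proof is in Appendix \ref{Amodel}. The second lemma limits the number of anchors.

\begin{Lemma}\label{Lpack}
Let $m\geq2$, $W\geq2$, and $0<r\leq1$. Let $S\subseteq\{z\mid\gamma(z)\leq3/4,\ \|z-a\|_a\leq W\}$. If $\max\{|z-w|_z,|z-w|_w\}\geq r$ for all distinct $z,w\in S$, then
\begin{align*}
|S|=\cO\big(r^{-m}W^{(m-2)/2}\ln^2W\big).
\end{align*}
\end{Lemma}

The proof is in Appendix \ref{Apack}.

\begin{Theorem}\label{T1}
Fix $M\geq1$ and let Assumptions \ref{as1}--\ref{as3} hold. Algorithm \ref{alg} returns an $\epsilon$-solution after at most
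\begin{align*}
N^{\frac12-\frac1{2M}}\cdot\mathrm{polylog}(NR/\epsilon)
\end{align*}
price rounds. The polylogarithm depends only on $M$.

Suppose further that $M\geq2$ and $F_i=f_i+\mathbb{I}_{X_i}$, where $f_i$ is public, convex, and $R$-Lipschitz, and only $X_i$ is private. Then the exponent can be lowered to $(M-2)/(2M-2)$.
\end{Theorem}

The proof is in Appendix \ref{AT1}.

\subsection{Complexity Lower Bound}

For the lower bound we also allow a more general kind of communication. In a \emph{$q$-bit protocol}, every agent publishes $q$ bits in each round. A message may depend in any way on the agent's cost, all earlier messages, and shared random bits. At the end, the coordinator announces a point $x$.

\begin{Theorem}\label{T2}
Fix $M\geq3$ and $\eta>0$. There is $c>0$ such that the following holds for all sufficiently large $N$. There are public data with $B=NM$ and $R\leq N^{1/c}$, and a distribution of private sets $X_i\subset\mathbb{R}^M$, such that the costs
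\begin{align*}
F_i=\tfrac12\|\cdot\|^2+\mathbb{I}_{X_i}
\end{align*}
satisfy Assumptions \ref{as1}--\ref{as3}, and finding a $(1/N)$-solution with probability $1/2$ requires at least
\begin{align*}
N^{\frac12-\frac1M-\eta}
\end{align*}
rounds. This applies to every $q$-bit protocol with $q\leq N^c$. It also applies to every randomized algorithm that uses price rounds with exact real responses.
\end{Theorem}

The proof is in Appendix \ref{AT2}. Theorems \ref{T1} and \ref{T2} give (\ref{law}), whose left side is trivial for $M\leq2$.

\begin{Remark}
In Theorem \ref{T2}, the variable $x_0$ is a unit flow in a public graph with $N^{\cO(1)}$ edges. We may replace it by one scalar agent per edge and add flow conservation to the coupling constraints. A polynomial lower bound, with a smaller exponent, therefore holds for problems without $x_0$.
\end{Remark}

\begin{Remark}
On a connected graph, one agent can act as coordinator. A price round is then one pass down and up a spanning tree, with $\cO(N)$ numbers per message. Unlike the DDPG algorithm, this requires one agent to know $A$ and $b$ and to solve (P3). Theorem \ref{T1} bounds interaction. We make no claim about arithmetic cost or practical speed.
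\end{Remark}

\section{Application to Electricity Markets}\label{s6}

In the market of \cite{WH21}, each utility company or user chooses one quantity from an interval. Theorem \ref{T1} clears this market in $\mathrm{polylog}(NR/\epsilon)$ price rounds. The bound is unchanged if any number of public transmission limits are added. It also holds if each device chooses active and reactive power from a private planar convex set, provided that the costs are public.

Multi-period scheduling behaves differently. With $24$ hourly quantities per agent and general convex private data, (\ref{law}) gives $22/48\leq\alpha(24)\leq23/48$. This is a worst-case statement over the coupling constraints.

\section{Conclusion}\label{s7}

For agents of fixed dimension $M$, the number of price rounds needed at high accuracy grows as $N^{1/2-\Theta(1/M)}$. Best responses suffice to improve on the interior-point exponent for every fixed $M$. The possible improvement is of order $1/M$, even if arbitrary short messages are allowed. The factor of two between the two correction terms in (\ref{law}) remains open.

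\appendix

\subsection{Proof of Lemma \ref{Lpolar}}\label{Apolar}

The map $y\mapsto y/(1-\ip{y}{h})$ is a bijection from $Y_z$ to $Y_w$, with Jacobian $(1-\ip{y}{h})^{-(m+1)}$. This gives both norm comparisons. The bipolar theorem gives $z+h\in\inte K$ when $|h|_z<1$.

Let $y$ be uniform on $Y_z$ and put $Z=1-\ip{y}{h}\in(0,1+|h|_z]$. Changing variables and comparing power means gives
\begin{align*}
\min Z\leq\frac{\phi(w)}{\phi(z)}=\big(\mathbb{E}Z^{-(m+1)}\big)^{-1/(m+1)}
\leq(\mathbb{E}\sqrt Z)^2=\mathbb{E}Z-\mathrm{Var}\sqrt Z.
\end{align*}
Since $0\in Y_z$, the range of $Z$ has length at least $|h|_z$. Shrinking $Y_z$ by the factor $1/4$ toward a maximizer or a minimizer of $Z$ shows that each outer quarter of the range has probability at least $4^{-m}$. Hence $\mathrm{Var}\,Z\geq4^{-2m}|h|_z^2/4$. Writing a variance as half the mean squared difference of two independent copies, we obtain
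\begin{align*}
\mathrm{Var}\sqrt Z\geq\frac{\mathrm{Var}\,Z}{4(1+|h|_z)}\geq c_1\omega(|h|_z).
\end{align*}
This proves (\ref{concave}).

\subsection{Proof of Lemma \ref{LU}}\label{AU}

The function $(s,t)\mapsto s^{1+1/\Lambda}t^{-1/\Lambda}$ is convex for $s,t>0$. For $z+h\in\inte K$, its tangent inequality reads
\begin{align*}
\frac{U(z+h)}{U(z)}\geq1+\Big(1+\frac1\Lambda\Big)\Big(\frac{V(z+h)}{V(z)}-1\Big)-\frac1\Lambda\Big(\frac{\phi(z+h)}{\phi(z)}-1\Big).
\end{align*}
Convexity of $V$ and (\ref{concave}) now give (\ref{Ustrong}). This argument works for any body containing $a$ in its interior and for any norm in (\ref{defU}).

Next let $d=|h|_z\leq1/2$. For $y\in Y_a$, the bijection in Appendix \ref{Apolar} gives $|\ip{y}{h}|\leq d(1-\ip{y}{z-a})$. It follows that
\begin{align*}
\gamma(z+h)\leq\gamma(z)+d,\qquad \|h\|_a\leq2c_0d(1+\|z-a\|_a).
\end{align*}
The function $t\mapsto\ln(1+t^\Lambda)$ is $\Lambda$-Lipschitz on $[0,\infty)$. Thus $V(z+h)\leq e^{\cO(\Lambda d)}V(z)$. Also $\phi(z+h)\geq(1-d)\phi(z)$, so $U(z+h)\leq e^{\cO(\Lambda d)}U(z)$. If $d\leq1/3$, then $|h|_{z+h}\leq3d/2\leq1/2$. Exchanging the two points proves (\ref{Ulip}).

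\subsection{Proof of Lemma \ref{Lanchor}}\label{Aanchor}

The body $Y_v$ lies between balls about zero of radii $\Omega(1/R)$ and $e^{\Lambda}$. One query tests membership in $Y_v$ to any accuracy. Lemma \ref{Lround} yields $o+\mathcal{E}\subseteq Y_v\subseteq o+c_0\mathcal{E}$. The norm $\|h\|_v=2c_0\max_{y\in\mathcal{E}}\ip{y}{h}$ has the required bounds, since $0\in Y_v$.

Use coordinates in which $\mathcal{E}$ is the unit ball, and take a cubic grid whose cubes have diameter $\rho/2$. Test its $\cO(\rho^{-m})$ points in $o+c_0\mathcal{E}$. The tests can be made accurate enough to certify that every grid point of $o+(1-\rho/2)(Y_v-o)$ belongs to $Y_v$. Let $Y'$ be the convex hull of the certified points and the known inner ball. Then
\begin{align}\label{sand}
o+(1-\rho)(Y_v-o)\subseteq Y'\subseteq Y_v.
\end{align}
The known body $K'=\{z\mid\ip{y}{z-v}\leq1\ \forall y\in Y'\}$ contains $K$. Define $\gamma'$, $\phi'$, $|\cdot|'_v$, and $U'$ from $K'$, keeping $a$ and $\|\cdot\|_a$ unchanged. Since $\gamma'\leq\gamma$ and $\phi'\geq\phi$, we have $U'\leq U$.

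By (\ref{sand}), $\phi'(v)\leq\phi(v)/(1-\rho)$, and the support functions of $Y'$ and $Y_v$ differ at $h$ by at most $2\rho|h|_v$. In particular, $|h|'_v\geq\|h\|_v/(4c_0)$. Following the ray from $a$ through $v$ shows that
\begin{align*}
\max_{y\in Y_v}\ip{y}{v-a}=\frac{\gamma(v)}{1-\gamma(v)},\qquad |v-a|_v\leq3.
\end{align*}
The first identity also holds for $K'$. Hence $\gamma'(v)\geq\gamma(v)-6\rho$, and therefore $U'(v)\geq(1-\cO(\Lambda\rho))U(v)$.

Take $u_v=U'(v)$, and let $g_v$ be the vector in (\ref{Ustrong}) for $U'$ at $v$. The choice of $\kappa$ gives (\ref{anch2}). Finally, (\ref{anch2}) and (\ref{Ulip}) give $\ip{g_v}{h}=\cO(u_v)$ whenever $|h|_v=1/\Lambda$. This proves (\ref{anch1}).

\subsection{Proof of Lemma \ref{Lmodel}}\label{Amodel}

If $z$ lies in the cell of $v$, then (\ref{Ulip}) and (\ref{anch1}) give
\begin{align}\label{tight}
\beta_v(z)\geq(1-\cO(\Lambda\rho))U(z).
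\end{align}
Conversely, suppose that (\ref{tight}) holds for some $z\in\inte K$ and some anchor $v$, and put $t=\|z-v\|_v$. Then $U(z)\leq2\beta_v(z)=\cO(u_v(1+\Lambda t))$. By (\ref{anch2}),
\begin{align*}
\kappa u_v\psi(t)\leq U(z)-\beta_v(z)=\cO(\Lambda\rho)\,u_v(1+\Lambda t).
\end{align*}
Thus $\psi(t)=\cO(\Lambda^{-5}+\Lambda^{-4}t)$. For large $\Lambda$ this forces
\begin{align}\label{near}
\|z-v\|_v\leq\Lambda^{-2}.
\end{align}

(a) The bounds on $\hU(z)$ follow from (\ref{tight}). Every term $\beta_v$ that attains the maximum at $z$ satisfies (\ref{tight}), and hence (\ref{near}). For such a term, $u_v$ and $U(z)$ agree up to a constant factor, and so do $\|\cdot\|_v$ and $|\cdot|_z$.

At a point of the unit ball, the function $\psi(\|\cdot\|)$ has gradient of norm at most one. At distance $d$ from that point, it exceeds its tangent by $\Omega(\omega(d))$. Indeed, it is convex, and it is strongly convex on the ball of radius two. Hence (\ref{M1}) and (\ref{M2}) hold for $g=\nabla\beta_v(z)$. They extend to the convex hull of these gradients, which is $\partial\hU(z)$.

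(b) Suppose that a new term has $\beta_v(z)>\hU(z)$. Then it satisfies (\ref{tight}) and (\ref{near}), so $|v-z|_z\leq2\Lambda^{-2}$. Since $z$ is safe, $v$ was already covered, which is a contradiction.

(c) Let $v$ be the explored anchor and let $|w'-w|_w\leq2\Lambda^{-2}$. Lemma \ref{Lpolar} gives $|w'-z|_z\leq1/(8c_0\Lambda)$ and $\|\cdot\|_v\leq4c_0|\cdot|_z$. Hence $\|w'-v\|_v\leq\rho+1/(2\Lambda)\leq1/\Lambda$, so $w'$ is covered.

\subsection{Proof of Lemma \ref{Lpack}}\label{Apack}

Choose coordinates in which $a=0$ and $\|\cdot\|_a=\|\cdot\|$. Then $K$ contains the unit ball. For $z\in S$, the points $0$ and $4z/3$ belong to $K$. Together with $\bar y_z\in Y_z$ and (\ref{concave}), this gives
\begin{align}\label{pair}
-1\leq\ip{\bar y_z}{z}\leq3,\qquad
\ip{\bar y_z}{w}\leq4-c_1\omega(|w-z|_z)\quad\forall w\in\inte K.
\end{align}
In particular, $\|\bar y_z\|\leq4$.

First suppose that the separation is $r_0=29/c_1$ in place of $r$. For distinct $z,w\in S$ and $\lambda,\mu,\lambda',\mu'\in[1,2]$, expanding the product and using (\ref{pair}) gives
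\begin{align}\label{mono}
\ip{\lambda z-\lambda'w}{\mu\bar y_z-\mu'\bar y_w}\geq-4-4-16+(c_1r_0-4)=1.
\end{align}
Let $s$ be the least power of two that is at least $\max\{\|z\|,1\}$. Let $t$ be the least power of two that is at least $\max\{\|\bar y_z\|,1/s\}$. The pairs $(s,t)$ divide $S$ into $\cO(\ln^2W)$ classes. Fix a class and put $\sigma=st$, so that $1\leq\sigma=\cO(W)$. To each point $z$ of the class assign the parallelogram
\begin{align*}
P_z=\big\{\sqrt\sigma\,(\lambda z/s+\mu\bar y_z/t)\mid\lambda,\mu\in[1,2]\big\}.
\end{align*}
These sets lie in the ball of radius $4\sqrt\sigma$. By (\ref{mono}) and the inequality $\|p+p'\|^2\geq4\ip{p}{p'}$, they are at distance at least two from each other.

If $\sigma\leq32$, the class therefore has $\cO(1)$ points. If $\sigma>32$, then $\|z\|>s/2$ and $\|\bar y_z\|>t/2$. By (\ref{pair}), the cosine of the angle between these vectors is at most $3/8$ in absolute value. Thus $P_z$ has area $\Omega(\sigma)$, and its unit neighborhood has volume $\Omega(\sigma)$. Comparing volumes, the class has $\cO(\sigma^{m/2-1})$ points. This proves the bound for separation $r_0$.

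For general $r$, take a maximal $r_0$-separated subset of $S$. Every $w\in S$ has a point $z$ in this subset with $|z-w|_z<r_0$ and $|z-w|_w<r_0$. By Lemma \ref{Lpolar}, the norms at $z$ and $w$ agree up to the factor $1+r_0$. The points assigned to $z$ are therefore $\Omega(r)$-separated in a ball of radius $r_0$ of the norm $|\cdot|_z$. There are $\cO(r^{-m})$ of them.

\subsection{Proof of Theorem \ref{T1}}\label{AT1}

We prove by induction that, at the start of every phase,
\begin{align}\label{inv}
\Psi(a)-\Psi^*\leq\Delta,\qquad \sum_{i=1}^N|z_i^*-a_i|_{a_i}\leq\Lambda^2N.
\end{align}
Initially $|z_i^*-a_i|_{a_i}\leq c_0$, so (\ref{inv}) holds, and $a_i$ has depth at least $\epsilon_0/c_0$. Step 4 shows that a phase reduces the depth by a factor of at most four. There are $\cO(\ln(2NR/\epsilon))$ phases. For large $C$, all reference points therefore have depth at least $4e^{-\Lambda}$.

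\emph{1) The initial model.} By (\ref{Ulip}) and (\ref{anch1}), every anchor made in line \ref{lineinit} has $U=\cO(H)$. By (\ref{size}), it satisfies $\gamma\leq3/4$ and lies within $\|\cdot\|_a$-distance $\cO(\Lambda^2H)$ of $a$. Each new anchor is outside all earlier cells. Lemma \ref{Lpack} with $r=\rho/(2c_0)$ shows that this line makes at most $H^{(m-2)/2}\Lambda^{\cO(1)}$ anchors per agent.

We claim that every point of $S_H=\{z\mid U(z)\leq H/2\}$ is then safe. If a cell contains a point $z\in S_H$, its anchor has $u_v\leq2U(z)\leq H$ and has been explored. By Lemma \ref{Lmodel}(c), $z$ is safe. So the covered part of $S_H$ is relatively open. It is also closed, and it contains $a$. Since $S_H$ is convex, the claim follows.

Now consider the point $z$ of line \ref{linefirst}. Comparing it with the point in which $z_i$ is replaced by $a_i$ gives $\hU_i(z_i)\leq\hU_i(a_i)+1\leq5$. Hence $\hU_i\leq5$ on the segment $[a_i,z_i]$. A point with $U_i=H/2$ is covered and has $\hU_i\geq H/4>5$. Thus the segment stays in $S_H$, and $z_i$ is safe.

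\emph{2) One step.} Suppose that $z$ solves (P3) for some $\tau\leq\bar\tau$ and that all $z_i$ are safe. Then $z$ is feasible for (P2), so $\Psi(z)\geq\Psi^*$. Comparing $z$ with $a$ gives
\begin{align}\label{total}
\sum_iU_i(z_i)\leq2\sum_i\hU_i(z_i)\leq2(4N+\tau\Delta)=\cO(N).
\end{align}
The anchors made in line \ref{linetrack} therefore have $U=\cO(N)$, and Lemma \ref{Lanchor} applies to them. They lie in one ball of radius $1/\Lambda$ and are $\Omega(\rho)$-separated in its norm. Each agent thus makes $\Lambda^{\cO(1)}$ of them. The model can only increase, and by Lemma \ref{Lmodel}(b) its value at $z_i$ is unchanged. So $z$ also solves (P3) for the new model.

Let $z'=z+h$ be the solution in line \ref{linestep}, for $\tau'=(1+\theta')\tau$ with $\theta'\leq\theta$. There are $g_i\in\partial\hU_i(z_i)$ and $g_i'\in\partial\hU_i(z_i')$ such that $-g/\tau$ and $-g'/\tau'$ are subgradients of $\Psi+\mathbb{I}_{\mathcal{B}}$ at $z$ and $z'$. Put $e_i=\ip{g_i'-g_i}{h_i}\geq0$ and $d_i=|h_i|_{z_i}$. Monotonicity of this subdifferential and Lemma \ref{Lmodel}(a) give
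\begin{align*}
\sum_ie_i\leq\theta'\ip{g}{h}\leq\cO(\theta\Lambda)\sum_iU_i(z_i)d_i,\qquad
e_i\geq\Omega(1/\Lambda)U_i(z_i)\omega(d_i).
\end{align*}
For $0<t\leq1$, we have $d\leq t+\omega(d)/t$. Take $t$ to be a sufficiently large constant multiple of $\theta\Lambda^2$, which is at most one. The terms containing $\omega(d_i)$ then contribute at most $\frac12\sum_ie_i$. With (\ref{total}), we obtain
\begin{align}\label{energy}
\sum_ie_i=\cO(\theta^2\Lambda^3N)=\cO(H\Lambda^{-5}).
\end{align}

\emph{3) The new iterate is safe.} Suppose that some $z_i'$ is not safe. By Step 1 and Lemma \ref{Lmodel}(c), every unsafe point $w$ satisfies both
\begin{align*}
U_i(w)\geq H/2\qquad\text{and}\qquad|w-z_i|_{z_i}\geq1/(16c_0\Lambda).
\end{align*}
Let $w$ be the first point of $[z_i,z_i']$ with these two properties. All earlier points are safe, so $w$ is covered. By Lemma \ref{Lpolar}, $|w-z_i|_w=\Omega(1/\Lambda)$. Choose $g_w\in\partial\hU_i(w)$, taking $g_w=g_i'$ if $w=z_i'$. Monotonicity along the segment and (\ref{M2}) at $w$ give
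\begin{align*}
e_i\geq\ip{g_w-g_i}{w-z_i}\geq\hU_i(z_i)-\hU_i(w)-\ip{g_w}{z_i-w}=\Omega(H\Lambda^{-3}).
\end{align*}
This contradicts (\ref{energy}). Hence all iterates of the phase are safe.

\emph{4) The end of a phase.} Let $z$ be the solution for $\bar\tau$. Its optimality condition, (\ref{M2}), and $\hU_i(z_i)\geq0$ imply, for every $w\in\mathcal{B}$,
\begin{align}\label{final}
\bar\tau(\Psi(z)-\Psi^*)+\Omega(1/\Lambda)\sum_i\omega(|w_i-z_i|_{z_i})
\leq\bar\tau(\Psi(w)-\Psi^*)+\sum_iU_i(w_i).
\end{align}
The midpoint $\bar w=(a+z^*)/2$ has $\gamma_i(\bar w_i)\leq1/2$ and $\Psi(\bar w)-\Psi^*\leq\Delta/2$. By (\ref{inv}) and (\ref{size}),
\begin{align*}
\sum_iU_i(\bar w_i)\leq8(2+c_0)N=\bar\tau\Delta/4.
\end{align*}
Thus (\ref{final}) gives $\Psi(z)-\Psi^*\leq3\Delta/4$.

For both $w=\bar w$ and $w=a$, the right side of (\ref{final}) is $\cO(N)$. Since $d\leq1+\omega(d)$, both points satisfy $\sum_i|w_i-z_i|_{z_i}=\cO(\Lambda N)$. The identity $z^*-z=2(\bar w-z)-(a-z)$ now gives
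\begin{align*}
\sum_i|z_i^*-z_i|_{z_i}=\cO(\Lambda N)\leq\Lambda^2N.
\end{align*}
This restores (\ref{inv}). Finally, (\ref{total}) and (\ref{size}) give $\gamma_i(z_i)\leq3/4$. So the depth of $z_i$ is at least a quarter of the depth of $a_i$.

\emph{5) The output.} At termination, $\Psi(a)\leq F^*+\epsilon/2$ and $a_i$ is within distance $\epsilon_0$ of $E_i$. To carry out line \ref{lineout}, run the central-cut ellipsoid method on the unit ball of $\mathbb{R}^m$. At a center $y$ in this ball, one query returns $e\in E_i$ with $\ip{y}{a_i-e}\leq2\epsilon_0$. Keep the halfspace $\{y'\mid\ip{y'}{a_i-e}\geq2\epsilon_0\}$.

As long as $a_i$ is farther than $3\epsilon_0$ from the convex hull of the returned points, the kept region contains a ball of radius $\Omega(\epsilon_0/R)$. By volume decrease, this lasts for $\cO(\Lambda)$ steps. A convex combination of the returned points is then the required point of $E_i$.

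These replacements change $\Psi$ by at most $3\epsilon_0L\sqrt N=\epsilon/2$. Hence $F(x)+\Gamma\|Ax-b\|\leq F^*+\epsilon$. Since $F^*-F(x)\leq2(N+1)R$, the output is an $\epsilon$-solution.

\emph{6) The number of rounds.} A phase has $\cO(\Lambda/\theta)$ steps, and different agents are queried in parallel. The total number of rounds is at most
\begin{align*}
\big(H^{(m-2)/2}+\sqrt{N/H}\big)\Lambda^{\cO(1)}=N^{\frac{m-2}{2m-2}}\Lambda^{\cO(1)}.
\end{align*}
Taking $m=M+1$ proves the first statement. For the second, take $m=M$, $z_i=x_i$, and $E_i=X_i$. Replace $t_i$ by $f_i(x_i)$ in $\Psi$, and use $L=R\sqrt N+\Gamma R$. Large prices maximize linear functions over $X_i$ to any accuracy, and the proof is otherwise the same.

\subsection{Proof of Theorem \ref{T2}}\label{AT2}

We hide a sequence of pointers in the private sets. Each pointer specifies where the next one is stored. We show that a nearly feasible point reveals a late pointer, while a protocol learns only one pointer per round.

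\emph{1) Parameters.} For an integer $\ell_1\geq1$, put
\begin{align*}
\ell_2=\Big\lceil\frac{2(\ell_1+2)}{M-2}\Big\rceil+2,\qquad \ell=\ell_1+\ell_2,\qquad r=10(2\ell+1).
\end{align*}
As $\ell_1$ grows, $\ell_1/(2\ell+1)$ tends to $1/2-1/M$. Fix $\ell_1$ so that this ratio exceeds $1/2-1/M-\eta/2$. In this proof, constants may also depend on $\eta$. Let $q$ be the largest power of two with $q^{2\ell+1}\leq N$, and put
\begin{align*}
T=q^{\ell_1},\qquad n=q^{\ell_2},\qquad D=q^2T.
\end{align*}
It suffices to show that $T-2$ rounds are not enough for a $q$-bit protocol.

A \emph{label} is an element of $\mathbb{F}_q^{\ell_1+2}$, so there are $D$ labels. A \emph{pointer} is a list $\nu=(\nu[1],\dots,\nu[r])$ of labels. It consists of $s=\cO(\ln q)$ bits. We consider sequences $\nu_0,\dots,\nu_T$ of pointers with $\nu_0=0$.

Choose unit vectors $u_d\in\mathbb{R}^{M-1}$, one for each label $d$, whose pairwise distances exceed $2\sqrt{2\delta}$. Since $M\geq3$, this is possible with $\delta=\Omega(D^{-2/(M-2)})$. The caps $\{w\mid\|w\|\leq1,\ \ip{u_d}{w}\geq1-\delta\}$ are then disjoint, and
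\begin{align}\label{dn}
\delta n=\Omega(q^2).
\end{align}

\emph{2) Colors.} Call the integers $0\leq t<q^\ell=Tn$ \emph{slots}. Slot $t$ belongs to \emph{step} $j(t)=\lfloor t/n\rfloor$. For $0\leq l\leq\ell$, a \emph{block of level} $l$ is an interval of $q^l$ slots that starts at a multiple of $q^l$. Let $t_l$ be the first slot of the block of level $l$ containing $t$. For a given pointer sequence, the \emph{state} of this block is
\begin{align*}
\sigma_l(t)=\big(\nu_{j(t_l)},\nu_{j(t_{l+1})},\dots,\nu_{j(t_\ell)}\big).
\end{align*}
Read a state as the coefficient list of a polynomial over $\mathbb{F}_q$. Its degree is less than the constant $d_0=(\ell+1)r(\ell_1+2)$.

The \emph{color} $\chi_\nu(t)\in\mathbb{F}_q^\ell$ has one coordinate for each $l=1,\dots,\ell$. This coordinate is the value of the polynomial $\sigma_l(t)$ at the base-$q$ digit of $t$ of weight $q^{l-1}$, where digits are identified with field elements. The color depends only on $\nu_0,\dots,\nu_{j(t)}$.

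\emph{3) Private data.} There is one \emph{group} for every triple $(t,a,\chi)$ of a slot, a bit position $a\in\{1,\dots,s\}$, and a color. A group has $r$ \emph{parties}. Each party has a table $\mathsf{t}\in\{0,1\}^D$ and consists of two agents, numbered $0$ and $1$. This uses $2rsq^{2\ell}\leq N$ agents. The remaining agents have $X_i=\{0\}$. Agent $e\in\{0,1\}$ of a party has the set
\begin{align*}
X=\big\{(\xi,w)\in\mathbb{R}\times\mathbb{R}^{M-1}\ \big|\ \|w\|\leq\xi\leq1,\quad
\ip{u_d}{w}\leq(1-\delta)\xi\ \text{ whenever }\mathsf{t}[d]\neq e\big\}.
\end{align*}
Thus $(1,u_d)\in X$ if and only if $\mathsf{t}[d]=e$.

For $0\leq p\leq T$, define a distribution $\mu_p$ as follows. Draw $\nu_1,\dots,\nu_T$ independently and uniformly. Then draw uniform tables subject to the following conditions. For every slot $t$ of a step $j<p$ and every $a$, the tables $\mathsf{t}_1,\dots,\mathsf{t}_r$ of the group $(t,a,\chi_\nu(t))$ must satisfy
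\begin{align}\label{plant}
\mathsf{t}_1[\nu_j[1]]\oplus\cdots\oplus\mathsf{t}_r[\nu_j[r]]=\text{bit $a$ of }\nu_{j+1}.
\end{align}
The hard distribution is $\mu_T$.

A price query can be simulated with one bit. The coordinator first minimizes the priced cost over $\{\|w\|\leq\xi\leq1\}$. Since the caps are disjoint, the minimizer violates the inequality of at most one label $d$. If it violates none, it is the response. Otherwise, the bit $\mathsf{t}[d]$ tells whether this inequality is imposed. If it is, the coordinator minimizes again with this one inequality added. The new minimizer meets it with equality, and so satisfies all the others. Hence it suffices to treat $q$-bit protocols.

\emph{4) Public data.} A \emph{route} consists of a pointer sequence $\nu'$ and, for each pair $(t,a)$, a pattern $\pi\in\{0,1\}^r$ whose parity is bit $a$ of $\nu'_{j(t)+1}$. For each $(t,a)$ and each $k$, the route places the \emph{load} $(1,u_{\nu'_{j(t)}[k]})$ on agent $\pi_k$ of party $k$ in the group $(t,a,\chi_{\nu'}(t))$. All other loads are zero.

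Routes are the source--sink paths of a layered acyclic graph with $N^{\cO(1)}$ edges. A node records $(t,a)$, the state $\sigma_0(t)$, and the pointer $\nu'_{j(t)+1}$. An outgoing edge chooses a pattern and, at the end of a step, the following pointer if there is one. This information suffices, because each entry of $\sigma_0(t+1)$ is an entry of $\sigma_0(t)$ or equals $\nu'_{j(t)+1}$.

Let $x_0$ be a flow in this graph, and let $F_0$ be the indicator of the unit flows. Every unit flow is a convex combination of routes, and its loads are linear in $x_0$. The $NM$ coupling constraints require each $x_i$ to equal its load. Assumption \ref{as1} holds with $R=N^{\cO(1)}$. By (\ref{plant}), the sequence $\nu$ with the patterns $\pi_k^*=\mathsf{t}_k[\nu_j[k]]$ is a route. Its loads belong to the private sets, so the problem is feasible.

\emph{5) A solution reveals $\nu_{T-1}$.} In each group $(t,a,\chi_\nu(t))$ and for each $k$, select agent $1-\pi_k^*$ of party $k$, together with the label $d=\nu_{j(t)}[k]$. Define the linear function
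\begin{align*}
G(x)=\sum_{\text{selected agents}}\big((1-\delta)\xi-\ip{u_d}{w}\big).
\end{align*}
It is non-negative on $\prod_iX_i$, and its norm is at most $\sqrt{2N}$. We claim that $G\leq0$ on the loads of every route, and that $G\leq-1$ if $\nu'_{T-1}\neq\nu_{T-1}$.

Fix a route. Call a block \emph{wrong} if its states under $\nu'$ and $\nu$ differ, and \emph{right} otherwise. Slots are blocks of level zero. All sub-blocks of a wrong block are wrong. The first slot of a right block is right. The block of level $\ell$ is right.

The two polynomials of a wrong block of positive level are distinct, so they agree on at most $d_0$ of its $q$ children. By induction, a wrong block of level $l$ contains at most $d_0^{\,l}$ slots with $\chi_{\nu'}(t)=\chi_\nu(t)$.

A \emph{run} is a maximal interval of wrong slots. It is a union of maximal wrong blocks. The parent of such a block starts with a right slot, so it contains the first slot of the run. There are at most $\ell$ such parents. Hence a run consists of at most $\ell q$ maximal wrong blocks, and it contains at most $\ell qd_0^{\,\ell}$ slots where the colors agree. Only these slots of the run contribute to $G$, each by at most $2rs$. A run therefore contributes $\cO(q\ln q)$.

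At a right slot, the colors and labels agree, and each selected agent contributes $0$ or $-\delta$. Consider the slot just before a run, and let $j$ be its step. This slot is right, and the only new pointer that can enter the next state is $\nu'_{j+1}$. So the run starts with step $j+1$, and $\nu'_{j+1}$ differs from $\nu_{j+1}$ in some bit $a$. All $n$ slots of step $j$ have states made of the same pointers, so all of them are right. In each of them, the pattern for bit $a$ differs from $\pi^*$. Step $j$ thus contributes at most $-\delta n$.

Different runs are preceded by different steps. By (\ref{dn}), each run together with its preceding step contributes at most $-1$ when $q$ is large. This proves the claim.

Now let $x$ be a $(1/N)$-solution. On the loads of $x_0$ we have $G\geq-\sqrt{2N}/N\geq-1/4$. Hence at least $3/4$ of the flow uses routes with $\nu'_{T-1}=\nu_{T-1}$. The nodes of the last step record this pointer, so $x_0$ determines $\nu_{T-1}$.

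\emph{6) A protocol learns one pointer per round.} By averaging, we may fix the random bits of the protocol. Treat each party as one speaker that sends $2q$ bits per round. Let $\Pi_p$ be the transcript of the first $p$ rounds. The tables that produce a given transcript form a product of sets $S$, one for each party. Define the \emph{bias} of a party at label $d$ by
\begin{align*}
\beta(d)=\frac1{|S|}\sum_{\mathsf{t}\in S}(-1)^{\mathsf{t}[d]}.
\end{align*}
Subadditivity of entropy and Pinsker's inequality give
\begin{align}\label{bias}
\sum_d\beta(d)^2\leq2\ln(2^D/|S|).
\end{align}
Let $\mathcal{D}_p$ be the event that, for the biases defined by $\Pi_p$, some group of a step $j\geq p$ has
\begin{align*}
\Big|\prod_{k=1}^r\beta_k(\nu_j[k])\Big|>N^{-2}.
\end{align*}

We first show that
\begin{align}\label{badone}
\mu_p(\mathcal{D}_{p+1})\leq2/N,\qquad 0\leq p<T.
\end{align}
Under $\mu_p$, the table of a party of a step $j\geq p$ is uniform and independent of all other tables. With the other tables fixed, its possible values are partitioned into at most $2^{2qT}$ sets $S$. So, except with probability $1/N$, all such parties have $|S|/2^D\geq2^{-2qT}N^{-2}$. In that case, (\ref{bias}) bounds the average of $|\beta(d)|$ over $d$ by $\sqrt{4qT/D}=2/\sqrt q$.

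Under $\mu_p$, the pointers $\nu_j$ with $j\geq p+1$ are independent of all tables, and hence of $\Pi_{p+1}$. For a group of such a step, the absolute value of the product of biases therefore has conditional mean at most $(2/\sqrt q)^r\leq N^{-4}$. Markov's inequality and a union bound over the groups prove (\ref{badone}).

Next let $p'\geq p$. The density of $\mu_{p'}$ relative to $\mu_p$ is a product with one factor $1\pm\prod_k(-1)^{\mathsf{t}_k[\nu_j[k]]}$ for each added condition (\ref{plant}). Different factors involve different groups. Under $\mu_p$ and given $(\nu,\Pi_p)$, their tables are independent and uniform on their sets $S$. The density of the law of $(\nu,\Pi_p)$ is thus the product of the factors $1\pm\prod_k\beta_k(\nu_j[k])$. Outside $\mathcal{D}_p$, it is at least $1-1/N$. The total variation distance between the two laws of $(\nu,\Pi_p)$ therefore satisfies
\begin{align}\label{tv}
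\mathrm{TV}_p(\mu_p,\mu_{p'})\leq\mu_p(\mathcal{D}_p)+1/N.
\end{align}

The event $\mathcal{D}_{p+1}$ is determined by $(\nu,\Pi_p)$ and the tables of the steps $j\geq p+1$. Given $(\nu,\Pi_p)$, these tables have the same law under $\mu_p$ and $\mu_{p+1}$. By (\ref{badone}) and (\ref{tv}),
\begin{align*}
\mu_{p+1}(\mathcal{D}_{p+1})\leq\mu_p(\mathcal{D}_{p+1})+\mathrm{TV}_p(\mu_p,\mu_{p+1})\leq\mu_p(\mathcal{D}_p)+3/N.
\end{align*}
Since $\mathcal{D}_0$ is empty, $\mu_p(\mathcal{D}_p)\leq3p/N$.

Finally, take $p=T-2$. Under $\mu_p$, the transcript is independent of $\nu_{T-1}$. By (\ref{tv}), under $\mu_T$ the coordinator identifies $\nu_{T-1}$ with probability at most
\begin{align*}
D^{-r}+\frac{3T+1}{N}<\frac12.
\end{align*}
By Step 5, this also bounds the probability of finding a $(1/N)$-solution. The theorem follows for a sufficiently small $c>0$.

\end{document}
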